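# A short proof of a corrected convergence theorem for asynchronous kernel ridgeless regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

AsyncEigenPro is a lock-free solver for kernel interpolation due to Giri, Belkin and Pandit. We show that its convergence theorem is false as stated, so it has no proof at full strength. On five data points, the stated learning rate violates the bound without any delay, and gives exponential divergence with delays. We then give a short proof of the same bound for a smaller learning rate, in which the largest diagonal entry of the kernel matrix is replaced by twice its largest eigenvalue. We use three assumptions that the original argument also uses: exact Nyström eigenvectors, batches that are unbiased given the read, and delayed updates that come from distinct processors. The last can be dropped by lowering the learning rate further. Under these conditions the bound holds without its variance term, and without preconditioning it fails at four times our learning rate.

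## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be data and let $k$ be a kernel whose matrix $K_{ij}=k(x_i,x_j)$ is positive definite. The minimum norm interpolator is $\sum_i\alpha_i^*k(x_i,\cdot)$, where $K\alpha^*=y$. The square loss of a coefficient vector $\alpha$ is
$$\mathcal L(\alpha)=\tfrac1{2n}\|K\alpha-y\|_2^2 .$$
Write $\lambda_1\ge\dots\ge\lambda_n>0$ for the eigenvalues of $K/n$, so that $\|K\|=n\lambda_1$. Put $\beta=\max_iK_{ii}$ and $\|v\|_A^2=v^\top Av$.

AsyncEigenPro [5] solves $K\alpha=y$ on $G$ processors, with batch size $m$, learning rate $\eta$, a preconditioner $P$, and delays of at most $\tau$ updates. The main theorem of [5] asserts that if
$$\eta\le\frac{m}{\beta+\lambda^{(s)}_{q+1}(m-1)},\tag{1}$$
where $\lambda^{(s)}_{q+1}>0$ is a Nyström estimate of $\lambda_{q+1}$, then
$$\mathbb E\|\alpha_T-\alpha^*\|_{P^{-1}}^2\le\rho^T\|\alpha_0-\alpha^*\|_{P^{-1}}^2+\frac{2\eta^2\tau\mathcal L(\alpha_0)}{m}\,(1-\rho^T),\qquad \rho:=1-\frac{\eta\lambda_n}{2}.\tag{2}$$

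### 1.1 Main contributions

We do not prove that (1) implies (2), because it does not. We keep the conclusion (2) and correct the hypothesis (1).

**Counterexamples:** Proposition 1 gives two runs that satisfy (1) and violate (2). In the first, the Nyström approximation is exact, there is no delay, and the loss never increases.

**Convergence analysis:** Assume exact Nyström eigenvectors and unbiased batches (Assumptions 1 and 2). Theorem 1 proves (2), without its second term, for $\eta\le m/(2\ell\|K\|)$. Here $\ell$ bounds the number of updates by a single processor within one delay. The argument in [5] takes $\ell=1$.

**A shorter proof:** The argument in [5] has seven lemmas, and it assumes that the expected loss stays below its initial value. Ours has one lemma on $P$, two estimates and a weighted sum. It needs no assumption on the loss, no change of variables, no auxiliary objective and no decomposition of the mini-batch variance.

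**Necessity of a smaller learning rate:** For every $K$ and $m$, the serial unpreconditioned iteration violates (2) from some initialization once $\eta\ge2m/\|K\|$ (Proposition 2).

### 1.2 Prior work

**EigenPro:** The preconditioner and its Nyström version are from [7, 8], and the Nyström error is studied in [1]. The form of (1) comes from the synchronous analysis in [6, Thm. 1]. Applied to kernels, that analysis measures distance between functions, which without preconditioning is $\|\alpha-\alpha^*\|_K$. The norm in (2) is a different one.

**Asynchronous SGD:** Our description of inconsistent reads, and the comparison of a read with the current iterate, follow the perturbed iterate analysis [9] of Hogwild! [11]. From [5] we take two observations: a processor's own coordinates are never stale, and different processors write to disjoint coordinates. We know of no other proof or correction of the theorem in [5].

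**Paying for delays with descent:** Charging the error of a stale read to the progress of recent steps is a known technique, used for example in ARock [10]. Feyzmahdavian and Johansson [4, Lemma 3.5] treat the resulting recursions in general. The last step of our proof is a recursion of their type, which we solve directly.

**Asynchronous linear solvers:** Avron, Druinsky and Gupta [2] and Carson and Ma [3] prove linear rates for asynchronous randomized Gauss–Seidel. The model in [3] also keeps locally owned coordinates current. These results concern single-coordinate updates and the norm $\|\cdot\|_K$.

## 2 Asynchronous EigenPro

The indices $1,\dots,n$ are partitioned into blocks $\mathcal D_1,\dots,\mathcal D_G$, each of size at least $m$. In particular $Gm\le n$. Processor $r$ holds a fixed Nyström sample of $s$ indices in $\mathcal D_r$. Let $\sigma_{r,1}\ge\dots\ge\sigma_{r,s}$ be the eigenvalues of the corresponding principal submatrix of $K$. Let $u_{r,j}\in\mathbb R^n$ be its orthonormal eigenvectors, padded with zeros. For a level $0\le q<s$, set
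$$M_r=\sum_{j=1}^q\frac1{\sigma_{r,j}}\Big(1-\frac{\sigma_{r,q+1}}{\sigma_{r,j}}\Big)u_{r,j}u_{r,j}^\top,\qquad M=\sum_{r=1}^GM_r,\qquad P=I-MK .$$
The theorem in [5] writes a single $M$. The sum above is that matrix when $G=1$, and otherwise collects the matrices of all processors. The choice $q=0$ gives $P=I$.

Updates are numbered in the order in which their writes begin. Update $t$ is made by a processor $r_t$, using a set of $m$ indices in $\mathcal D_{r_t}$ and a possibly stale read $\widehat\alpha_t$. Let $Q_t$ be the diagonal $0/1$ matrix that selects this batch. The iteration [5, eqs. (9)–(12)] is
$$\alpha_{t+1}=\alpha_t-d_t,\qquad d_t=\frac\eta m(I-M_{r_t}K)\,Q_t\,(K\widehat\alpha_t-y).\tag{3}$$
The step $d_t$ is supported in $\mathcal D_{r_t}$. Only processor $r_t$ writes to this block, and it works sequentially, so
$$Q_t\widehat\alpha_t=Q_t\alpha_t.\tag{4}$$

## 3 Convergence of AsyncEigenPro

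**Definition 1** (Latency $\tau$ and multiplicity $\ell$)**.** Read $t$ may miss any part of the last $\tau_t\le\min(\tau,t)$ updates:
$$\widehat\alpha_t-\alpha_t=\sum_{i=t-\tau_t}^{t-1}R_{t,i}\,d_i,\tag{5}$$
where the $R_{t,i}$ are diagonal $0/1$ matrices. Both $\tau_t$ and $R_{t,i}$ may be random. Let $\ell\ge1$ be a fixed integer such that, for every $t$, no processor makes more than $\ell$ of the updates $t-\tau_t,\dots,t-1$.

One can always take $\ell=\max(\tau,1)$. The proof of [5, Lemma 6] takes these updates to come from distinct processors, which is the case $\ell=1$.

The next two assumptions are used in the proof in [5], although its theorem does not list them.

**Assumption 1** (Exact Nyström eigenvectors)**.** Each $u_{r,j}$ with $j\le q$ is an eigenvector of $K$.

This follows from [5, eq. (27)], which treats $Ku_{r,j}$ as an exact eigenvector of the invertible matrix $K$. It holds automatically if $q=0$ or $s=n$.

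**Assumption 2** (Unbiased batches)**.** $\mathbb E[Q_t\mid\widehat\alpha_t]=\frac mnI$ for every $t$.

This is the identity used in [5, Lemma 3], and applied at the read in [5, Lemma 4]. For an example with delays, take equal blocks and uniform batches, and run in *rounds*: all processors read, and then each writes once, in a fresh uniformly random order. This schedule has $\tau=G-1$ and $\ell=1$.

**Theorem 1** (Convergence at the corrected learning rate)**.** *Suppose that Assumptions 1 and 2 hold and that $0<\eta\le\dfrac{m}{2\ell\|K\|}$. Then for every $\alpha_0$ and every $T\ge0$, the iteration (3) satisfies*
$$\mathbb E\|\alpha_T-\alpha^*\|_{P^{-1}}^2\le\Big(1-\frac{\eta\lambda_n}2\Big)^T\|\alpha_0-\alpha^*\|_{P^{-1}}^2 .$$
*In particular, under these assumptions (1) implies (2) once $\beta$ is replaced by $2\ell\|K\|$.*

See Appendix A.1 for the proof.

**Remark 1** (Effect of the delay)**.** There is no variance term. The delay enters only through $\ell$, so for $\ell=1$ neither the admissible learning rate nor the bound depends on $\tau$.

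**Remark 2** (On the assumptions)**.** Both assumptions are strong idealizations, but neither can simply be deleted. Without Assumption 1, $\|\cdot\|_{P^{-1}}$ need not be a norm. For $G=1$, Nyström sample $\{1,2\}$ and $q=1$,
$$K=\begin{pmatrix}2&0&6\\0&1&0\\6&0&19\end{pmatrix}\quad\text{gives}\quad P^{-1}=\begin{pmatrix}2&0&3\\0&1&0\\0&0&1\end{pmatrix},$$
and $v^\top P^{-1}v=-1$ at $v=(2,0,-3)^\top$. Without Assumption 2, take $K=I$, $q=0$, $\tau=0$, a fixed first processor, and a nonzero initial error outside its block. The first update then does nothing, and (2) fails at $T=1$.

### 3.1 Failure of the original learning rate

**Proposition 1.** *There is a Gaussian kernel problem with $n=5$ on which the following hold for $\alpha_0=0$, $m=1$ and the learning rate $\eta=1/\beta$ allowed by (1). In both cases Assumptions 1 and 2 hold and $\ell=1$.*

*(a) With $G=1$, $\tau=0$, $s=5$ and $q=1$, the loss never increases, but (2) fails at $T=1$.*

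*(b) With $G=5$, $\tau=4$, $s=1$ and $q=0$, there is a schedule for which $\alpha_{5j}-\alpha^*=(-2)^j(\alpha_0-\alpha^*)\neq0$ for all $j\ge0$.*

See Appendix A.2 for the proof. By part (b), changing the norm or the constants in (2) cannot rescue condition (1).

**Remark 3** (Where the original argument breaks)**.** Equation (41), in the proof of [5, Lemma 7], identifies the average of the functions in its equation (40) with the objective $h$. Each of those functions has value $nh$, so a factor $n$ is lost. For $m=1$ and $P=I$, the argument needs $\|Kv\|_2^2\le\beta\|v\|_K^2$ for all $v$. The best constant in this inequality is $\|K\|$, which can be close to $n\beta$.

### 3.2 Choice of learning rate

Taking the largest learning rate in Theorem 1 and using $1-x\le e^{-x}$ gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, with $\eta=m/(2\ell\|K\|)$, we have $\mathbb E\|\alpha_T-\alpha^*\|^2_{P^{-1}}\le\epsilon$ whenever*
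$$T\ge\frac{4\ell n}{m}\cdot\frac{\lambda_1}{\lambda_n}\,\log\frac{\|\alpha_0-\alpha^*\|_{P^{-1}}^2}{\epsilon}.$$

This learning rate can be much smaller than (1), and the corollary shows no gain from preconditioning. However, a restriction of this order is forced on any theorem that concludes (2) and covers $q=0$.

**Proposition 2.** *Let $G=1$, $\tau=0$ and $q=0$, with uniformly random batches. For every positive definite $K$, every $m\le n$ and every $\eta\ge2m/\|K\|$, there is an $\alpha_0$ for which (2) fails at $T=1$.*

See Appendix A.3 for the proof. Thus for $\ell=1$ the threshold in Theorem 1 cannot be multiplied by four. We do not claim that its dependence on $\ell$ is optimal.

## A Proofs

Throughout, $e_t=\alpha_t-\alpha^*$ and $\widehat e_t=\widehat\alpha_t-\alpha^*$.

**Lemma 1** (The preconditioner)**.** *Under Assumption 1, $P$ is symmetric and*
$$0\prec P\preceq I,\qquad n\lambda_nP^{-1}\preceq K,\qquad d_t=\frac\eta mPQ_tK\widehat e_t .$$

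*Proof.* The vectors $u_{r,j}$ with $j\le q$ are orthonormal, because the blocks are disjoint. They are eigenvectors of $K$ with eigenvalues $u_{r,j}^\top Ku_{r,j}=\sigma_{r,j}$. Hence
$$M_rK=\sum_{j\le q}\Big(1-\frac{\sigma_{r,q+1}}{\sigma_{r,j}}\Big)u_{r,j}u_{r,j}^\top .$$
In particular $M_rKQ_t=0$ for $r\ne r_t$, which turns (3) into the stated formula for $d_t$.

Complete these vectors to an orthonormal eigenbasis of $K$. In this basis $P$ is diagonal, and each diagonal entry is $\sigma_{r,q+1}/\sigma_{r,j}\in(0,1]$ or $1$. Each diagonal entry of $PK$ is therefore some $\sigma_{r,q+1}$ or an eigenvalue of $K$. All of these are Rayleigh quotients of $K$, so they are at least $n\lambda_n$. □

### A.1 Proof of Theorem 1

*Proof.* Put
$$a_t=\mathbb E\|e_t\|_{P^{-1}}^2,\qquad c_t=\frac\eta n\,\mathbb E\|\widehat e_t\|_K^2,\qquad w=\ell G,$$
with $c_t=0$ and $d_t=0$ for $t<0$. The hypothesis on $\eta$ and the inequality $Gm\le n$ give
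$$\eta\lambda_n\le\frac{\eta\|K\|}{n}\le\frac1{2w}.\tag{6}$$

**Step 1: each update makes progress.** By Lemma 1 and (4),
$$e_t^\top P^{-1}d_t=\frac\eta m\,e_t^\top Q_tK\widehat e_t=\frac\eta m\,\widehat e_t^{\,\top}Q_tK\widehat e_t .$$
By Assumption 2, this has expectation $c_t$. Next, $P\preceq I$, $Q_t^2=Q_t$, Assumption 2 and $K^2\preceq\|K\|K$ give
$$\mathbb E\|d_t\|_2^2\le\mathbb E\|d_t\|_{P^{-1}}^2=\frac{\eta^2}{m^2}\mathbb E\|Q_tK\widehat e_t\|_P^2\le\frac{\eta^2}{mn}\mathbb E\|K\widehat e_t\|_2^2\le\frac{\eta\|K\|}{m}c_t\le\frac{c_t}{2\ell}.\tag{7}$$
Expanding $\|e_t-d_t\|_{P^{-1}}^2$, we get
$$a_{t+1}\le a_t-\tfrac32c_t.\tag{8}$$

**Step 2: recent progress bounds the error.** The sum in (5) has at most $w$ terms. At most $\ell$ of them are nonzero in any one coordinate, since each coordinate has a single owner. Cauchy–Schwarz in each coordinate, followed by (7), gives
$$\mathbb E\|\widehat e_t-e_t\|_2^2\le\ell\sum_{j=1}^w\mathbb E\|d_{t-j}\|_2^2\le\frac12\sum_{j=1}^wc_{t-j}.$$
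Now use Lemma 1, then $\frac12\|e_t\|_K^2\le\|\widehat e_t\|_K^2+\|\widehat e_t-e_t\|_K^2$, and then (6):
$$\frac{\eta\lambda_n}2a_t\le\frac\eta{2n}\mathbb E\|e_t\|_K^2\le c_t+\frac{\eta\|K\|}n\mathbb E\|\widehat e_t-e_t\|_2^2\le c_t+\frac1{4w}\sum_{j=1}^wc_{t-j}.\tag{9}$$

**Step 3: summation.** Adding (8) and (9) yields
$$a_{t+1}\le\rho\,a_t-\frac12c_t+\frac1{4w}\sum_{j=1}^wc_{t-j}.$$
By (6) and Bernoulli's inequality, $\rho^w\ge(1-\frac1{4w})^w\ge\frac34$. Multiply the recursion by $\rho^{-t-1}$ and sum over $0\le t<T$. Each $c_i\ge0$ occurs in at most $w$ of the delayed sums, each time with multiplier at most $\rho^{-i-1}\rho^{-w}$. Therefore
$$\rho^{-T}a_T-a_0\le\Big(-\frac12+\frac{\rho^{-w}}4\Big)\sum_{i=0}^{T-1}\rho^{-i-1}c_i\le0 .\qquad\square$$

### A.2 Proof of Proposition 1

*Proof.* Let the data points be the standard basis vectors $\delta_1,\dots,\delta_5$ of $\mathbb R^5$. Take $k(x,z)=2^{\,1-\|x-z\|_2^2/2}$ and $y=6\cdot\mathbf 1$. Then $K=I+\mathbf 1\mathbf 1^\top$ has eigenvalues $6,1,1,1,1$, and
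$$\alpha^*=\mathbf 1,\qquad e_0=-\mathbf 1,\qquad\beta=2,\qquad\eta=\tfrac12,\qquad\lambda_n=\tfrac15,\qquad\rho=\tfrac{19}{20}.$$

(a) Sample the indices independently and uniformly, so that Assumption 2 holds. Assumption 1 holds because $s=n$. We have $P=I-\frac16\mathbf 1\mathbf 1^\top=K^{-1}$. Thus $Ke_{t+1}=(I-\frac12Q_t)Ke_t$, so each update halves one residual and the loss never increases.

Initially $\|e_0\|_{P^{-1}}^2=\mathbf 1^\top K\mathbf 1=30$. If the first sampled index is $i$, then $e_1=-\mathbf 1+3P\delta_i$. For every $i$,
$$\|e_1\|_{P^{-1}}^2=30-6+9P_{ii}=31.5 .$$
The right side of (2) at $T=1$ is $\frac{19}{20}\cdot30=28.5$.

(b) Take $\mathcal D_r=\{r\}$ and run in rounds, as described after Assumption 2. Since $q=0$, Assumption 1 holds and $P=I$. In one round every coordinate is updated once from the same read, so
$$e_{5(j+1)}=(I-\tfrac12K)\,e_{5j}.$$
As $K\mathbf 1=6\cdot\mathbf 1$, this gives $e_{5j}=(-2)^je_0$. The left side of (2) at $T=5j$ is $5\cdot4^j$. Since $\mathcal L(\alpha_0)=18$, the right side is $5\rho^T+36(1-\rho^T)\le36$. □

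### A.3 Proof of Proposition 2

*Proof.* Here $P=I$. Choose $\alpha_0$ so that $e_0$ is a unit top eigenvector of $K$, and put $\theta=\eta\|K\|/m\ge2$. Then $e_1=e_0-\theta Q_0e_0$, so
$$\mathbb E\|e_1\|_2^2=1+\frac mn\,\theta(\theta-2)\ge1>\rho .\qquad\square$$
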